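# James's theorem for unbounded convex sets with applications to constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known passage from the basic constraint qualification to the conical epigraph hull property uses an attainment hypothesis: every continuous linear functional that is bounded above on the solution set attains its supremum there. We study this hypothesis for a nonempty closed convex set $S$ in a Banach space, assuming neither that $S$ is bounded nor that its barrier cone has interior points. If $S$ contains no half-line, the hypothesis is equivalent to the weak compactness of $S$. In general, it implies that $S$ is boundedly weakly compact exactly when its recession cone is. Both results come from a formula for the weak\* closure of $S$ in the bidual. The formula needs a condition on the recession cone, which is automatic in weakly compactly generated spaces and cannot be omitted in general. Applications to optimality conditions, conic programming and best approximation are given.

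**Key words:** James's theorem, recession cone, barrier cone, convex inequality system, basic constraint qualification, epigraph hull property.

**AMS Subject Classifications.** Primary, 46A50, 90C25; Secondary, 46B10, 52A07, 90C34, 90C46.

## 1 Introduction

Let $\{g_i:i\in I\}$ be a family of proper convex functions on a Banach space $X$, with proper sup-function $G$. Let $S$ be the solution set of the system

$$g_i(x)\le 0,\qquad i\in I. \tag{1.1}$$

Two kinds of constraint qualification govern minimization over $S$. The local kind describes normal cones and gives multiplier rules at minimizers. It includes the basic constraint qualification (BCQ) and the Pshenichnyi–Levin–Valadier (PLV) property [14]. The global kind describes epigraphs of conjugates and gives duality whether or not a minimizer exists [4, 5, 13].

Li, Ng and Pong [13] introduced the conical and convex epigraph hull properties (EHP) and showed that these imply the BCQ and the PLV property, respectively. For the converse implications they assumed, respectively,

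$$\operatorname{dom}\sigma_S\subseteq\operatorname{im}\partial\delta_S, \tag{1.2}$$

$$\operatorname{dom}G^*\subseteq\operatorname{im}\partial G. \tag{1.3}$$

Condition (1.2) also underlies their results on the strong conical hull intersection property and on Farkas–Minkowski systems [12, 13]. It is the familiar property of linear programming that a linear problem with finite value has a solution. It holds when $S$ is weakly compact, and also when $S$ is the sum of a weakly compact set and a cone. We ask what it forces.

For bounded closed convex sets the answer is James's theorem [10]: (1.2) is equivalent to weak compactness. There are many extensions to functions and to unbounded sets. They include the variational versions of Calvert and Fitzpatrick [1], Orihuela and Ruiz Galán [18], Saint Raymond [20] and Moors [15], and the one-sided, conic and local versions in [2, 3, 16, 17]. Attainment for nonlinear convex objectives in reflexive spaces is studied in [7].

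The unbounded versions of James's theorem known to us assume attainment on a set of functionals with nonempty interior. Condition (1.2) does not provide such a set. It concerns only the functionals that happen to be bounded on $S$, and these may be very few. For example, $\{x\in\ell^2:|x_n|\le1\ \text{for all }n\}$ is unbounded and contains no half-line, and its barrier cone $\ell^1$ is meagre in $\ell^2$.

Let $S$ be nonempty, closed and convex, with recession cone $R$. A tilde denotes weak\* closure in the bidual. We prove the following.

**(I)** If $S$ contains no half-line, then (1.2) holds if and only if $S$ is weakly compact.

**(II)** If (1.2) holds, then $S$ is boundedly weakly compact if and only if $R$ is.

**(III)** If (1.2) holds and $R$ is *moderate* (Definition 4.1), then

$$\widetilde S=\overline{S+\widetilde R}\qquad\text{(norm closure)}. \tag{1.4}$$

Statements (I) and (II) hold in every Banach space and follow from (III). Every closed convex cone in a weakly compactly generated space is moderate, and an example in $C[0,\omega_1]$ shows that (III) fails without some such restriction. When $S$ contains half-lines, the conclusions of (II) and (III) do not in turn imply (1.2), as the plane set $\{(x,y):x>0,\ xy\ge1\}$ shows.

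Section 2 collects preliminary facts. In section 3 we show that attainment gives the barrier cone an interior point relative to its weak\* closure. Section 4 proves (I)–(III) and their analogues for (1.3). It reuses the classical arguments of James, Pryce [19] and Simons [21] on sets where the support function is bounded. The main new step deals with the points where the support function becomes infinite. In section 5 we characterize the systems, with closed solution set free of half-lines, for which every linear problem of finite value has a Karush–Kuhn–Tucker point. Section 6 contains further applications.

## 2 Notations and preliminary results

All spaces are real Banach spaces. We refer to [8, 22] for standard facts. The closed unit ball of $E$ is $B_E$. For $A\subseteq E$, we write $\overline A$ for the norm closure, $\widetilde A$ for the weak\* closure in $E^{**}$, $\delta_A$ for the indicator function and $\sigma_A$ for the support function. The negative polar cone is

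$$A^\ominus=\{v\in E^*:\langle v,x\rangle\le0\text{ for all }x\in A\}.$$

The convex cone generated by $A$ is $\operatorname{cone}A$, with $\operatorname{cone}\emptyset=\{0\}$. A closed convex set is *boundedly weakly compact* if its intersection with each closed ball is weakly compact.

In sections 2–4, $S$ is a nonempty closed convex subset of $X$, and

$$\sigma=\sigma_S,\qquad R=\{r\in X:S+r\subseteq S\},\qquad L=R\cap(-R),\qquad P=R^\ominus .$$

The set $S$ contains no half-line exactly when $R=\{0\}$. A vector $r$ lies in $R$ if and only if $\langle v,r\rangle\le0$ for all $v$ in the barrier cone $\operatorname{dom}\sigma$. The bipolar theorem therefore gives

$$P=\overline{\operatorname{dom}\sigma}^{\,w^*},\qquad \widetilde R=P^\ominus,\qquad \widetilde P=(\widetilde R)^\ominus\subseteq X^{***}. \tag{2.1}$$

Our assertions about $S$ are invariant under translation, so in the proofs of sections 3 and 4 we assume that $0\in S$. Then $\sigma\ge0$. Put $S_m=S\cap mB_X$ and $\sigma_m=\sigma_{S_m}$ for $m\in\mathbb N$. Each $\sigma_m$ is Lipschitz, and $\sigma=\sup_m\sigma_m$. If $v$ attains its supremum on $S$, then $\sigma(v)=\sigma_m(v)$ for some $m$.

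The Mackey topology of $X^*$ is that of uniform convergence on weakly compact subsets of $X$. A convex subset of $X^*$ has the same closure for this topology as for the weak\* topology.

**Lemma 2.1.** *Let $A\subseteq E$ be convex, $\xi\in\widetilde A$, $c\in E$ and $\rho>\|\xi-c\|$. Then $\xi$ is in the weak\* closure of $A\cap(c+\rho B_E)$. Consequently, a closed convex set $A$ is boundedly weakly compact if and only if $\widetilde A=A$.*

*Proof.* Let $U$ be a convex weak\* neighbourhood of $\xi$. If $A\cap U$ missed $c+\rho B_E$, some norm-one functional would be at least $\rho$ on $(A\cap U)-c$. Since $\xi$ is in the weak\* closure of $A\cap U$, this would give $\|\xi-c\|\ge\rho$. The second assertion follows from the first and Alaoglu's theorem. $\square$

The next lemma is the combinatorial part of the usual proofs of James's theorem [10, 19, 21]. Put

$$\Delta=\{\alpha\in\ell^1:\alpha\ge0,\ \|\alpha\|_1\le1\},\qquad \Delta_k=\{\alpha\in\Delta:\|\alpha\|_1=1,\ \alpha_n=0\text{ for }n<k\},$$

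and $T_k=2^{1-k}$.

**Lemma 2.2.** *Let $p:\Delta\to\mathbb R$ be bounded and convex, and let $c<\inf_{\Delta_1}p-p(0)$. Then there are $\alpha\in\Delta_1$ and $\beta^k\in\Delta_k$ such that $\alpha-T_k\beta^k\in\Delta$ and*

$$p(\alpha)-p(\alpha-T_k\beta^k)\ge cT_k\qquad\text{for each }k\ge1 .$$

*Proof.* Choose $\varepsilon_k>0$ with $\sum_k\varepsilon_k/T_k<\inf_{\Delta_1}p-p(0)-c$, and put $\pi^0=0$. Given $\pi^{k-1}\ge0$ of norm $1-T_k$, define

$$\mu_k=\inf_{\gamma\in\Delta_k}p(\pi^{k-1}+T_k\gamma),\qquad d_k=\frac{\mu_k-p(\pi^{k-1})}{T_k}.$$

Choose $\gamma^k\in\Delta_k$ attaining this infimum to within $\varepsilon_k$, and put $\pi^k=\pi^{k-1}+T_{k+1}\gamma^k$.

Since $\pi^k+T_{k+1}\gamma=\pi^{k-1}+T_k(\gamma^k+\gamma)/2$, we have $\mu_{k+1}\ge\mu_k$. Convexity gives $2p(\pi^k)\le p(\pi^{k-1})+\mu_k+\varepsilon_k$. Hence $d_{k+1}\ge d_k-\varepsilon_k/T_k$, and so $d_k\ge c$ for all $k$.

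The limit $\alpha=\lim\pi^k$ can be written as $\pi^{k-1}+T_k\beta^k$ with $\beta^k\in\Delta_k$. Thus $p(\alpha)\ge\mu_k\ge p(\pi^{k-1})+cT_k$. $\square$

## 3 The Attainment Property

To treat (1.2) and (1.3) together, we introduce a weaker condition.

**Definition 3.1.** *The set $S$ is said to have*

(i) *the attainment property if every $v\in\operatorname{dom}\sigma$ attains its supremum on $S$, that is, if (1.2) holds;*

(ii) *the partial attainment property if there is $v_*\in\operatorname{dom}\sigma$ such that every $v\in(v_*+P)\cap\operatorname{dom}\sigma$ attains its supremum on $S$.*

Property (i) is the case $v_*=0$ of (ii). When (ii) holds, we put

$$Q=\{\lambda v_*+r:\lambda>0,\ r\in P\}.$$

Then $Q+P\subseteq Q$, and $\lambda Q=Q$ for $\lambda>0$. Every element of $Q\cap\operatorname{dom}\sigma$ attains its supremum on $S$.

**Lemma 3.1.** *Let $\varphi$ be a proper weak\* lower semicontinuous convex function on a dual space $E^*$, and let $s_0\in\operatorname{dom}\varphi$. At least one of the following holds:*

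(a) *$\varphi$ is bounded above on $U\cap\overline{\operatorname{dom}\varphi}^{\,w^*}$ for some norm neighbourhood $U$ of $s_0$;*

(b) *for each $\delta>0$, every norm neighbourhood of $s_0$ contains a point $s$ with $\varphi(s)=\varphi(s_0)+\delta$.*

*Proof.* Suppose that (b) fails. Then $\varphi$ omits some value $\beta>\varphi(s_0)$ on an open ball $U$ centred at $s_0$. A lower semicontinuous convex function is continuous on each closed segment in its domain. Hence $\varphi<\beta$ on $U\cap\operatorname{dom}\varphi$.

By Zorn's lemma there is a maximal convex set $C\supseteq\operatorname{dom}\varphi$ with $C\cap U\subseteq\operatorname{dom}\varphi$. Let $C'$ be the convex set of weak\* limits of bounded nets in $C$. We show that $C'\cap U\subseteq\operatorname{dom}\varphi$.

Let $s\in U$ be the weak\* limit of a bounded net $(s_j)$ in $C$. On the segment $[s_0,s]$, the domain of $\varphi$ coincides with the closed set $\{\varphi\le\beta\}$. Let $s'$ be its point nearest to $s$. For small $\varepsilon>0$, all the points $s'+\varepsilon(s_j-s')$ lie in $C\cap U$, so $\varphi\le\beta$ at these points. Passing to the limit gives $\varphi(s'+\varepsilon(s-s'))\le\beta$. This forces $s'=s$, as required.

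By maximality $C'=C$, and the Krein–Šmulian theorem shows that $C$ is weak\* closed. Thus (a) holds. $\square$

**Lemma 3.2.** *Let $\varphi$ be a proper lower semicontinuous function on a Banach space, with graph $\Gamma=\{(s,\varphi(s)):s\in\operatorname{dom}\varphi\}$. Let $\varphi_m$, $m\in\mathbb N$, be continuous real functions such that each $s\in\operatorname{dom}\varphi$ satisfies $\varphi(s)=\varphi_m(s)$ for some $m$. Let $\Gamma_0$ be a nonempty $G_\delta$ subset of $\Gamma$. Then there are $(s_1,\varphi(s_1))\in\Gamma_0$, $m\in\mathbb N$ and $\delta\in(0,1)$ such that*

$$\big[(s,\varphi(s))\in\Gamma_0,\ \ \|s-s_1\|\le2\delta,\ \ |\varphi(s)-\varphi(s_1)|\le2\delta\big]\ \Longrightarrow\ \varphi(s)=\varphi_m(s).$$

*Proof.* We have $\Gamma=\operatorname{epi}\varphi\setminus\bigcup_n\big(\operatorname{epi}\varphi+(0,1/n)\big)$. Hence $\Gamma_0$ is a $G_\delta$ subset of a Banach space, and so is a Baire space. It is covered by the relatively closed sets $\{(s,\beta)\in\Gamma_0:\beta=\varphi_m(s)\}$. One of them has a relative interior point. $\square$

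**Proposition 3.1.** *Suppose that $S$ has the partial attainment property. Then there are $a_0\in Q$ and $\rho>0$ such that $\sigma$ is bounded above on $a_0+(P\cap\rho B_{X^*})$.*

*Proof.* Let $\varphi(r)=\sigma(v_*+r)+\delta_P(r)$. Since $\operatorname{dom}\sigma\subseteq\operatorname{dom}\varphi\subseteq P$, the weak\* closure of $\operatorname{dom}\varphi$ is $P$.

Apply Lemma 3.2 with $\Gamma_0=\Gamma$ and $\varphi_m(r)=\sigma_m(v_*+r)$, and let $r_0$ be the resulting point. The continuity of $\varphi_m$ excludes alternative (b) of Lemma 3.1 at $r_0$. So $\varphi$ is bounded above on a neighbourhood of $r_0$ relative to $P$. As $r_0+P\subseteq P$, we may take $a_0=v_*+r_0$. $\square$

This local conclusion does not make the barrier cone norm dense in $P$, even in a separable space.

**Example 3.1.** Let $X=C(\mathbb N\cup\{\infty\})$ and $y_j=2\chi_{[j,\infty]}-(1-1/j)$. Let $S$ be the closure of the set of vectors $\sum_j\theta_jy_j-x$, where the sum is finite, $0\le\theta_j\le1$ and $x\ge0$. Only positive measures $\mu$ can be bounded above on $S$. For these,

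$$\sigma(\mu)=\sum_j\max\Big\{0,\ 2\mu([j,\infty])-\|\mu\|+\frac{\|\mu\|}{j}\Big\}.$$

If $2\mu(\{\infty\})<\|\mu\|$, only finitely many terms are nonzero and the supremum is attained. For every other nonzero $\mu\ge0$ the series diverges. Thus $S$ has the attainment property. The unit mass at $\infty$ belongs to $P$ but not to the norm closure of $\operatorname{dom}\sigma$.

## 4 Weak Compactness and the Recession Cone

**Definition 4.1.** *The cone $R$ is called moderate if there are a weakly compact set $W\subseteq X$ and $e\in X^*$ such that*

$$d(r,\ \operatorname{span}W+L)\le-\langle e,r\rangle\qquad\text{for each }r\in R. \tag{4.1}$$

**Remark 4.1.** One can take $e=0$ if $R$ is a subspace, or if $R$ lies in the closed span of a weakly compact set. The latter covers all separable cones, all boundedly weakly compact cones, and all cones in a weakly compactly generated space. One can take $W=\{0\}$ if $P$ has nonempty interior.

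We first treat sets of functionals on which $\sigma$ is bounded. Step 2 of the following proof is Pryce's subsequence argument [19].

**Proposition 4.1.** *Suppose that $S$ has the partial attainment property and that $R$ is moderate. Then there is $a\in Q\cap\operatorname{dom}\sigma$ with the following property. Let $D\subseteq X^*$ be bounded, norm closed and convex, with $\sup_D\sigma<\infty$. Let $g\in\overline D^{\,w^*}$ and $\varepsilon>0$. Then there are $h\in D$ and $\lambda\in(0,\varepsilon)$ such that*

$$\sigma(h+\lambda a)\le\sigma(g)+\varepsilon .$$

*Proof.* Let $N$ be the annihilator of $W\cup L$. By (4.1), $e+w\in P$ for each $w\in N\cap B_{X^*}$. Take $a_0$ and $\rho$ from Proposition 3.1, and put $\eta=\rho/(\|e\|+1)$ and $a=a_0+\eta e$. Then, for some constant $c_0$,

$$a+w\in Q\quad\text{and}\quad\sigma(a+w)\le c_0\qquad\text{for each }w\in N\cap\eta B_{X^*}. \tag{4.2}$$

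By homogeneity we may assume that $D\subseteq\frac\eta2B_{X^*}$. Then $\|g\|\le\eta/2$ and $\sigma(g)<\infty$. It suffices to prove that

$$\inf_{h\in D}\sigma(v+h)\le\sigma(v)+\sigma(g)\qquad\text{for each }v\in a+\operatorname{dom}\sigma. \tag{4.3}$$

Indeed, repeated use of (4.3) gives $h_1,\dots,h_n\in D$ with

$$\sigma(a+h_1+\dots+h_n)\le\sigma(a)+n\big(\sigma(g)+\varepsilon/2\big).$$

Dividing by a large $n$ then proves the proposition. So fix $v\in a+\operatorname{dom}\sigma$.

*Step 1: a sequence in $D$.* We choose inductively $h_n\in D$ and increasing finite sets $E_n\subseteq S$, starting from $E_0=\{0\}$, such that:

- $|h_n-g|\le1/n$ on $W\cup E_{n-1}$;
- $\sigma_{E_n\cap S_m}\ge\sigma_m-1/n$ on $v+\operatorname{co}\{h_1,\dots,h_n\}$ for each $m\le n$.

The first choice is possible because $g$ is in the Mackey closure of $D$. The second is possible because $v+\operatorname{co}\{h_1,\dots,h_n\}$ is compact and $S_m$ is bounded.

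Let $E=\bigcup_nE_n$. Both $\sigma_{E\cap S_m}$ and $\sigma_m$ are Lipschitz, so they agree on $v+\overline{\operatorname{co}}\{h_n\}$. Taking the supremum over $m$ gives

$$\sigma_E=\sigma\quad\text{on }v+\overline{\operatorname{co}}\{h_n\}. \tag{4.4}$$

Consider the nonempty set

$$\Omega=\bigcap_k\overline{\operatorname{co}}^{\,w^*}\{h_n-g:n\ge k\}.$$

Every $w\in\Omega$ vanishes on $E\cup W$. It also vanishes on $L$, because $h_n,g\in P$. Hence $\Omega\subseteq N\cap\eta B_{X^*}$. Passing to a subsequence can only shrink $\Omega$, and it preserves (4.4).

*Step 2: stabilization.* Let $Y$ be the closed span of $v$ and the $h_n$. We pass to a subsequence for which

$$\sigma(y-tw)\ \text{ does not depend on }w\in\Omega\qquad\text{for all }y\in Y,\ t\ge0. \tag{4.5}$$

To do so, list the triples $(y_j,t_j,m_j)$ with $y_j$ in a countable dense subset of $Y$, $t_j\ge0$ rational and $m_j\in\mathbb N$, repeating each triple infinitely often. At stage $j$, choose $w'$ in the current set $\Omega$ and $x\in S_{m_j}$ such that

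$$\langle y_j-t_jw',x\rangle>\sup_{w\in\Omega}\sigma_{m_j}(y_j-t_jw)-1/j .$$

Pass to a subsequence along which $\langle h_n-g,x\rangle$ tends to its lower limit. Every $w$ in the new set $\Omega$ satisfies $\langle w,x\rangle\le\langle w',x\rangle$. So $\sigma_{m_j}(y_j-t_jw)$ varies by at most $1/j$ over that set.

For the diagonal subsequence, $\sigma_m(y-tw)$ is independent of $w\in\Omega$ for every listed triple. Continuity extends this to all $y\in Y$ and $t\ge0$, and the supremum over $m$ gives (4.5).

*Step 3: proof of (4.3).* By (4.5), the convex function

$$p(\alpha)=\sigma\Big(v+\sum_n\alpha_n(h_n-w)\Big),\qquad\alpha\in\Delta,$$

is the same for all $w\in\Omega$. By (4.2) and sublinearity, $0\le p\le c_0+\sigma(v-a)+\sup_D\sigma$. Also $p(0)=\sigma(v)$. Since $w$ vanishes on $E$, (4.4) gives $\inf_{\Delta_1}p\ge\inf_{h\in D}\sigma(v+h)$.

Let $c<\inf_{h\in D}\sigma(v+h)-\sigma(v)$, and take $\alpha$ and $\beta^k$ from Lemma 2.2. Put $u_k=\sum_n\beta^k_nh_n$, and let $w$ be a weak\* cluster point of $(u_k-g)$. Then $w\in\Omega$, and

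$$y:=v+\sum_n\alpha_n(h_n-w)=(a-w)+(v-a)+\sum_n\alpha_nh_n\ \in\ Q\cap\operatorname{dom}\sigma .$$

So $y$ attains its supremum at some $x\in S$. For each $k$,

$$p(\alpha)-cT_k\ \ge\ p(\alpha-T_k\beta^k)\ \ge\ \langle y-T_k(u_k-w),x\rangle\ =\ p(\alpha)-T_k\langle u_k-w,x\rangle .$$

Thus $\langle u_k-w,x\rangle\ge c$ for all $k$. Since $g$ is a weak\* cluster point of $(u_k-w)$, we obtain $\sigma(g)\ge\langle g,x\rangle\ge c$. This proves (4.3). $\square$

We come to the main theorem. Its proof moves a functional in a direction that vanishes on $X$. Proposition 4.1 lets the motion continue, with almost no increase in $\sigma$, until it is blocked by infinite values. A category argument on the set of blocked positions then gives a contradiction.

**Theorem 4.1.** *Let $S$ be a nonempty closed convex subset of a Banach space. Suppose that $S$ has the partial attainment property and that its recession c-one $R$ is moderate. Then $\widetilde S=\overline{S+\widetilde R}$.*

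*Proof.* The inclusion $\supseteq$ is clear. Suppose that some $\xi\in\widetilde S$ lies outside $\overline{S+\widetilde R}$. By separation and (2.1), there is $F\in\widetilde P$ whose restriction $g=F|_X\in X^*$ satisfies $\sigma(g)<F(\xi)$. In particular, $g\in\operatorname{dom}\sigma$.

Positive multiples of the functional $a$ in Proposition 4.1 have the same property as $a$. We may therefore arrange that

$$\sigma(a)+\sigma(g)<\xi(a)+F(\xi). \tag{4.6}$$

Give $X^*\times\mathbb R$ the maximum norm. For $s=(r,t)$ in this space, put

$$v(s)=a+r+(1-t)g,\qquad \varphi(s)=\sigma(v(s))+\delta_{P\times[0,1]}(s).$$

The function $\varphi$ is convex and weak\* lower semicontinuous. Its domain contains $\operatorname{dom}\sigma\times[0,1]$, and so has weak\* closure $P\times[0,1]$. For $s\in\operatorname{dom}\varphi$, the functional $v(s)$ belongs to $Q\cap\operatorname{dom}\sigma$ and attains its supremum on $S$.

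We extend continuous affine functions on $X^*\times\mathbb R$ to its bidual $X^{***}\times\mathbb R$ by weak\* continuity. Let $\Phi$ be the supremum of the extensions of all continuous affine minorants of $\varphi$. This function is convex and norm lower semicontinuous, and $\operatorname{epi}\Phi$ is the weak\* closure of $\operatorname{epi}\varphi$. Put $d=(F,1)$ and $M=2\|d\|$.

*Step 1. If $s\in\operatorname{dom}\varphi$, $\tau>0$ and $\Phi(s+\tau d)<\infty$, then $\Phi(s+\tau d)\le\varphi(s)$.*

Choose $\beta>\Phi(s+\tau d)$ and $\kappa>\|s+\tau d\|$. Let $U$ be a weak\* closed convex neighbourhood of $s+\tau d$. By Lemma 2.1, $s+\tau d$ is in the weak\* closure of the bounded closed convex set

$$D_0=\{s'\in X^*\times\mathbb R:\ s'\in U,\ \varphi(s')\le\beta,\ \|s'\|\le\kappa\}.$$

The set $D=v(D_0)$ is bounded and convex, and $\sigma\le\beta$ on it. It is norm closed because the second coordinate ranges over a compact interval. Since $F|_X=g$, the closure of $D$ for the weak\* topology of $X^*$ contains

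$$a+(r+\tau g)+(1-t-\tau)g=v(s).$$

Given $\varepsilon>0$, Proposition 4.1 provides $s'\in D_0$ and $\lambda\in(0,\varepsilon)$ with $\sigma(v(s')+\lambda a)\le\varphi(s)+\varepsilon$. As $a\in P$, this says that

$$\varphi\big(s'+(\lambda a,0)\big)\le\varphi(s)+\varepsilon .$$

Letting $U$ shrink and $\varepsilon\downarrow0$ proves Step 1.

Call $s=(r,t)\in\operatorname{dom}\varphi$ *blocked* if $t<1$ and $\Phi(s+\tau d)=\infty$ for all $\tau>0$.

*Step 2. Let $s_0=(r_0,t_0)\in\operatorname{dom}\varphi$, let $\varepsilon>0$, and let $\Lambda$ be a finite set of continuous linear functionals on $X^*\times\mathbb R$. Then there is $s=(r,t)$ which is blocked or has $t=1$, and which satisfies, with $\tau=t-t_0$,*

$$\|s-s_0\|\le M\tau,\qquad \varphi(s)\le\varphi(s_0)+\varepsilon\tau,\qquad |\ell(s-s_0-\tau d)|\le\varepsilon\tau\quad(\ell\in\Lambda). \tag{4.7}$$

Write $s_0\preceq s$ for the relation (4.7). It is transitive, and it forces $0\le\tau\le1$. The set $C=\{s:s_0\preceq s\}$ is norm closed and contains $s_0$. Ekeland's principle [6], applied to the function $-t$ on $C$, gives $s=(r,t)\in C$ with

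$$t'-t\le\frac{\|s'-s\|}{2M}\qquad\text{for each }s'=(r',t')\in C. \tag{4.8}$$

Suppose that $t<1$ and that $s$ is not blocked. By Step 1, $\Phi(s+\theta d)\le\varphi(s)$ for some $\theta>0$. By Lemma 2.1, $s+\theta d$ is the weak\* limit of a net of points $s'=(r',t')$ satisfying

$$\varphi(s')<\varphi(s)+\tfrac12\varepsilon\theta,\qquad\|s'-s\|\le\tfrac34M\theta .$$

Along this net, $t'-t\to\theta$ and $\ell(s'-s-(t'-t)d)\to0$ for each $\ell\in\Lambda$. So eventually $s\preceq s'$ and $t'>t$. Then $s'\in C$, and (4.8) gives $t'-t\le(t'-t)/2$, a contradiction. This proves Step 2.

*Step 3. The pairs $(s,\varphi(s))$ with $s$ blocked form a nonempty $G_\delta$ subset of the graph of $\varphi$. Alternative (b) of Lemma 3.1 holds at every blocked point.*

By Step 1 and convexity, $s$ is blocked exactly when $t<1$ and $\Phi(s+d/n)>\varphi(s)$ for every $n\in\mathbb N$. Each of these conditions is open in the graph, which gives the $G_\delta$ property.

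For nonemptiness, apply Step 2 with $s_0=(0,0)$ and $\ell(r,t)=\xi(r)$. Note that $\xi\le\sigma$ on $X^*$, because $\xi\in\widetilde S$. If the resulting point had $t=1$, then

$$\xi(a)+F(\xi)-\varepsilon\ \le\ \xi(a+r)\ \le\ \sigma(a+r)\ \le\ \sigma(a)+\sigma(g)+\varepsilon .$$

For small $\varepsilon$ this contradicts (4.6). The resulting point is therefore blocked.

Finally, suppose that alternative (a) holds at a point $s$ with $t<1$. For small $\tau>0$, the function $\varphi$ is then bounded above on $\{s+\tau(h,1):h\in P\cap MB_{X^*}\}$. By Lemma 2.1, the weak\* closure of this set in the bidual contains $s+\tau d$. Hence $s$ is not blocked. This proves Step 3.

*Step 4: the contradiction.* Apply Lemma 3.2 to the blocked points, with $\varphi_m(s)=\sigma_m(v(s))$. We obtain a blocked point $s_1=(r_1,t_1)$, an index $m$ and $\delta\in(0,1)$ such that

$$\varphi(s)=\varphi_m(s)\quad\text{whenever $s$ is blocked, }\ \|s-s_1\|\le2\delta\ \text{ and }\ |\varphi(s)-\varphi(s_1)|\le2\delta. \tag{4.9}$$

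In particular, $\varphi_m(s_1)=\varphi(s_1)$. Choose $\tau_0>0$ so small that $t_1+2\tau_0<1$, that $(M+1)\tau_0\le2\delta$, and that

$$\varphi_m(s)<\varphi(s_1)+\delta/2\qquad\text{whenever }\|s-s_1\|\le(M+1)\tau_0. \tag{4.10}$$

Since $\Phi(s_1+\tau_0d)=\infty$, there is a continuous affine minorant $A$ of $\varphi$ with $A(s_1+\tau_0d)>\varphi(s_1)+3$. Its linear part $\ell_1$ satisfies $\ell_1(d)>0$, because $A(s_1)\le\varphi(s_1)$. By Step 3 there is $s_0$ with

$$\varphi(s_0)=\varphi(s_1)+\delta,\qquad\|s_0-s_1\|<\tau_0,\qquad A(s_0+\tau_0d)>\varphi(s_1)+3 .$$

Let $v(s_0)$ attain its supremum at $x\in S$, and put $\ell_2(r,t)=\langle r-tg,x\rangle$. Then $\ell_2(d)=F(x)-\langle g,x\rangle=0$.

Apply Step 2 to $s_0$, with $\Lambda=\{\ell_1,\ell_2\}$ and $\varepsilon=\delta/2$, to obtain $s=(r,t)$ and $\tau$. We have $\varphi(s)\ge\langle v(s),x\rangle=\varphi(s_0)+\ell_2(s-s_0)$. Together with (4.7), this gives

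$$\varphi(s_1)+\delta/2\ \le\ \varphi(s)\ \le\ \varphi(s_1)+3\delta/2. \tag{4.11}$$

If $\tau\ge\tau_0$, then

$$\varphi(s)\ \ge\ A(s)\ \ge\ A(s_0+\tau d)-\delta/2\ >\ \varphi(s_1)+5/2,$$

contrary to (4.11). So $\tau<\tau_0$. It follows that $t<t_1+2\tau_0<1$, and hence that $s$ is blocked. Moreover, $\|s-s_1\|\le(M+1)\tau_0$.

Now (4.9) and (4.10) give $\varphi(s)<\varphi(s_1)+\delta/2$. This contradicts (4.11) and completes the proof. $\square$

The assumption on $R$ cannot be removed from Theorem 4.1.

**Example 4.1.** Let $X=C[0,\omega_1]$ and $S=\{x:x\le1,\ x(\omega_1)\le0\}$. Then $R$ is the cone of nonpositive functions, and $\operatorname{dom}\sigma$ consists of the positive measures. Each such measure is carried by a countable set. It therefore attains its supremum at $\chi_{[0,\alpha]}$ for all large $\alpha<\omega_1$, and $S$ has the attainment property.

The weak\* limit $\xi$ of the functions $\chi_{[0,\alpha]}$ belongs to $\widetilde S$. Every $x\in S$ is eventually constant, so $x(\alpha)\le0$ for some $\alpha<\omega_1$. Testing against the unit mass at $\alpha$ gives $\|\xi-x-\zeta\|\ge1$ for all $\zeta\in\widetilde R$. Thus (1.4) fails.

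The remaining results of this section hold in every Banach space.

**Theorem 4.2.** *Suppose that $S$ has the partial attainment property. Then $S$ is boundedly weakly compact if and only if $R$ is.*

*Proof.* Necessity is clear, since $S$ contains a translate of $R$. If $R$ is boundedly weakly compact, then it is moderate and $\widetilde R=R$. Theorem 4.1 gives $\widetilde S=S$, and Lemma 2.1 applies. $\square$

The conic James theorem of [2, 17] is the case of the next result in which $S$ is the closure of the sum of a bounded convex set and $R$.

**Theorem 4.3.** *Suppose that $R=\operatorname{cone}W$, where $W$ is a possibly empty weakly compact convex set with $0\notin W$. Let*

$$P_0=\{v\in X^*:\langle v,r\rangle<0\text{ for each }r\in R\setminus\{0\}\}.$$

*Then the following statements are equivalent:*

(i) *Every $v\in P_0$ that is bounded above on $S$ attains its supremum on $S$.*

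(ii) *For every $v\in P_0$ and $\alpha\in\mathbb R$, the set $\{x\in S:\langle v,x\rangle\ge\alpha\}$ is weakly compact.*

*Proof.* Only (i)$\Rightarrow$(ii) needs proof. The set $P_0$ is a nonempty Mackey open subset of $P$. By (2.1), it contains some $v_*\in\operatorname{dom}\sigma$. Since $v_*+P\subseteq P_0$, the set $S$ has the partial attainment property. The cone $R$ is boundedly weakly compact, so $S$ is too, by Theorem 4.2.

As $P$ has nonempty norm interior, Proposition 3.1 shows that $\sigma\le c_1$ on some ball $a_1+\rho_1B_{X^*}$. That is,

$$\langle a_1,x\rangle+\rho_1\|x\|\le c_1\qquad\text{for each }x\in S. \tag{4.12}$$

Suppose that a set in (ii) contains points $x_n$ with $\|x_n\|\to\infty$. The vectors $x_n/\|x_n\|$ eventually lie in $S\cap B_X$, so they have a weak cluster point $r$. Every element of $\operatorname{dom}\sigma$ is nonpositive at $r$, so $r\in R$. By (4.12), $\langle a_1,r\rangle\le-\rho_1$, so $r\ne0$. But $\langle v,r\rangle\ge0$, which contradicts $v\in P_0$. The sets in (ii) are therefore bounded, and hence weakly compact. $\square$

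**Corollary 4.1.** *A nonempty closed convex subset of a Banach space is weakly compact if and only if it contains no half-line and has the attainment property. More generally, if $R$ is a subspace, then $S$ has the attainment property if and only if its image in $X/R$ is weakly compact.*

*Proof.* For the first assertion, take $W=\emptyset$ in Theorem 4.3, so that $P_0=X^*$, and use $v=0$ and $\alpha=0$. For the second, note that $S+R=S$. The image of $S$ in $X/R$ is therefore closed and contains no half-line. Since $\operatorname{dom}\sigma\subseteq R^\perp=(X/R)^*$, it has the attainment property exactly when $S$ does. $\square$

Completeness is needed here even for bounded sets [11].

For a proper lower semicontinuous convex function $G$, let $G_\infty$ be its recession function:

$$G_\infty(x)=\lim_{t\to\infty}\frac{G(x_0+tx)-G(x_0)}{t},\qquad x_0\in\operatorname{dom}G .$$

The conclusion of (ii) below was obtained in [15, 20] under the assumption $\operatorname{im}\partial G=X^*$.

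**Corollary 4.2.** *Let $G$ be a proper lower semicontinuous convex function on a Banach space.*

(i) *If (1.3) holds, then $\operatorname{epi}G$ is boundedly weakly compact if and only if $\operatorname{epi}G_\infty$ is.*

(ii) *Suppose that $G_\infty(x)=\infty$ for each $x\ne0$. Then (1.3) holds if and only if all sublevel sets of $G-x^*$ are weakly compact for every $x^*\in X^*$.*

*Proof.* The recession cone of $\operatorname{epi}G$ is $\operatorname{epi}G_\infty$, and it contains $(0,1)$. Condition (1.3) says that every functional $(x^*,\lambda)$ with $\lambda<0$ that is bounded above on $\operatorname{epi}G$ attains its supremum there. It thus gives the partial attainment property, with $v_*=(x_0^*,-1)$ for any $x_0^*\in\operatorname{dom}G^*$. Now (i) follows from Theorem 4.2, and (ii) from Theorem 4.3 with $W=\{(0,1)\}$. $\square$

## 5 Optimality Conditions

We return to the system (1.1), with solution set $S$ and sup-function $G$. The functions $g_i$ need not be lower semicontinuous. Put $I(x)=\{i:g_i(x)=0\}$ for $x\in S$, and $\tilde I(x)=\{i:g_i(x)=G(x)\}$ for $x\in X$. The four conditions of [13] are:

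- the *BCQ*: $N_S(x)=\operatorname{cone}\bigcup_{i\in I(x)}\partial g_i(x)$ for each $x\in S$, where $N_S=\partial\delta_S$;
- the *PLV property*: $\partial G(x)=\operatorname{co}\bigcup_{i\in\tilde I(x)}\partial g_i(x)$ for each $x\in X$;
- the *conical EHP*: $\operatorname{epi}\sigma_S=\operatorname{cone}\bigcup_{i\in I}\operatorname{epi}g_i^*$;
- the *convex EHP*: $\operatorname{epi}G^*=\operatorname{co}\bigcup_{i\in I}\operatorname{epi}g_i^*$.

A *KKT point* of a convex objective $f$ is a point $x\in S$ with

$$0\in\partial f(x)+\operatorname{cone}\bigcup_{i\in I(x)}\partial g_i(x).$$

Every KKT point minimizes $f$ on $S$.

By [13, Theorem 5.1], linear objectives suffice to test the multiplier rule. The next theorem shows that, for a closed solution set without half-lines, the linear objectives of finite value also suffice to test the existence of solutions.

**Theorem 5.1.** *Let $X\ne\{0\}$ be a Banach space. Suppose that $S$ is nonempty and closed and contains no half-line. Then the following statements are equivalent:*

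(i) *Every continuous linear objective that is bounded below on $S$ has a KKT point.*

(ii) *The BCQ and (1.2) hold.*

(iii) *The conical EHP holds and $S$ is weakly compact.*

(iv) *Every continuous convex function $f:X\to\mathbb R$ has a KKT point.*

*Proof.* Assume (i). Then $S$ has the attainment property, so it is weakly compact by Corollary 4.1.

Let $\mathcal K=\operatorname{cone}\bigcup_i\operatorname{epi}g_i^*$. The inclusion $\mathcal K\subseteq\operatorname{epi}\sigma_S$ always holds. Let $v\ne0$, and let $x$ be a KKT point of $-v$. Then $v=\sum_j\lambda_jv_j$ is a nonempty finite sum, with $\lambda_j>0$, $v_j\in\partial g_{i_j}(x)$ and $g_{i_j}(x)=0$. Thus $g_{i_j}^*(v_j)=\langle v_j,x\rangle$, and

$$\sigma_S(v)=\sum_j\lambda_jg_{i_j}^*(v_j).$$

It follows that $(v,\alpha)\in\mathcal K$ for each $\alpha\ge\sigma_S(v)$. Adding such pairs for $v$ and $-v$, and rescaling, gives $\{0\}\times\mathbb R_+\subseteq\mathcal K$. This proves (iii).

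Assume (iii). Then the BCQ holds by [13, Theorem 4.1(ii)], and (ii) follows. Moreover, a continuous convex $f$ attains its minimum at some $x\in S$. There $0\in\partial f(x)+N_S(x)$, so the BCQ gives (iv).

Each of (ii) and (iv) clearly implies (i). $\square$

**Remark 5.1.** The vertical ray needs the separate argument given above. For the single inequality $x\le0$ on $\mathbb R$, the BCQ and (1.2) hold but $(0,1)\notin\mathcal K$. In general, therefore, the converse part of [13, Theorem 4.1(ii)] should be read with this ray added to $\mathcal K$.

**Remark 5.2.** If $S$ is not closed or contains half-lines, statement (i) still gives the attainment property of $\overline S$. Theorem 4.2 then applies to $\overline S$, and so does Theorem 4.1 when the recession cone of $\overline S$ is moderate.

**Corollary 5.1.** *Suppose that $G$ is lower semicontinuous and that $G_\infty(x)=\infty$ for each $x\ne0$. Then the following statements are equivalent:*

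(i) *The PLV property and (1.3) hold.*

(ii) *The convex EHP holds, and all sublevel sets of $G-x^*$ are weakly compact for every $x^*\in X^*$.*

*Proof.* By [13, Theorem 4.1(i)], the PLV property and the convex EHP are equivalent under (1.3). Apply Corollary 4.2(ii). $\square$

## 6 Applications to Conic Programming and Best Approximation

We begin with problems over the positive cone of $L^1$. The feasible set is not assumed to be norm bounded, and only nonnegative objectives of finite value are tested. Related one-sided results in $L^1$ appear in [2].

**Corollary 6.1.** *Let $\mu$ be a finite measure, and let $A\subseteq L^1_+(\mu)$ be nonempty, convex and bounded in measure. Suppose that every $y\in L^\infty_+(\mu)$ that is bounded above on $A$ attains its supremum on $A$. Then $A$ is relatively weakly compact.*

*Proof.* The set $S=\overline{A-L^1_+}$ contains $0$ and has the attainment property. If $r\in R$, then $nr\in S$ for each $n$. So $r\le(x_n+e_n)/n$ with $x_n\in A$ and $\|e_n\|_1\le1$. The right side tends to $0$ in measure, and hence $R=-L^1_+$. Since $L^1(\mu)$ is weakly compactly generated, Theorem 4.1 applies.

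Put $S_+=S\cap L^1_+$, which contains $A$ and $0$. Let $\xi\in\widetilde{S_+}$. For each $\varepsilon>0$ we can write $\xi=x+\zeta+e$, with $x\in L^1$, $\zeta\le0$ and $\|e\|<\varepsilon$. Taking purely finitely additive parts in the Yosida–Hewitt decomposition gives $0\le\xi_s\le e_s$. Thus $\|\xi_s\|<\varepsilon$ for every $\varepsilon>0$, and $\xi\in L^1$. So $S_+$ is boundedly weakly compact.

If $x_n\in S_+$ and $\|x_n\|_1\to\infty$, a weak cluster point of $x_n/\|x_n\|_1$ would lie in $R$ and have integral $1$. This is impossible. Hence $S_+$ is bounded, and so weakly compact. $\square$

Next we consider constraints of the form $Tx\in C$, such as the restricted range constraints $l\le Tx\le u$ of approximation theory. When $C$ is a ball, the following result is closely related to Fonf's work on boundaries [9].

**Corollary 6.2.** *Let $T:X\to Z$ be a bounded linear operator between Banach spaces. Let $C\subseteq Z$ be closed and convex, with no half-line, and suppose that $Tx_0\in\operatorname{int}C$ for some $x_0\in X$. Then $S=T^{-1}(C)$ satisfies (1.2) if and only if $T(X)$ is closed and $C\cap T(X)$ is weakly compact. In that case $T(X)$ is reflexive.*

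*Proof.* Here $R=\ker T$. Let $q:X\to X/R$ be the quotient map, and let $\hat T$ be the induced injection. By Corollary 4.1, (1.2) holds exactly when $q(S)$ is weakly compact.

Suppose that it is. For some $\varepsilon>0$, the bounded set $q(S)-q(x_0)$ contains $\{y:\|\hat Ty\|\le\varepsilon\}$. So $\hat T$ is an isomorphism onto the closed subspace $T(X)$. It carries $q(S)$ onto $C\cap T(X)$, which is therefore weakly compact. This set has interior points in $T(X)$, so $T(X)$ is reflexive. The converse follows from the open mapping theorem. $\square$

In particular, if $T$ is compact, these constraints can satisfy (1.2) only when $T$ has finite rank.

Our last result adds existence to the characterization of best approximations in [13, Theorem 7.1], without assuming that the space is reflexive. Let $J=\partial(\frac12\|\cdot\|^2)$ be the duality map.

**Corollary 6.3.** *Suppose that the solution set $S$ of (1.1) is nonempty and closed, and that its recession cone is boundedly weakly compact. Assume the BCQ and (1.2). Then every $x\in X$ has a best approximation $x_0$ from $S$, and*

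$$J(x-x_0)\cap\operatorname{cone}\bigcup_{i\in I(x_0)}\partial g_i(x_0)\ne\emptyset .$$

*Proof.* By Theorem 4.2, $S$ is boundedly weakly compact. Hence $\frac12\|x-\cdot\|^2$ attains its minimum on $S$ at some $x_0$. The optimality condition there is $J(x-x_0)\cap N_S(x_0)\ne\emptyset$, and the BCQ gives the result. $\square$
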